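\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\het}{\epsilon_{\mathrm{het}}}
\newcommand{\out}{\eta_{\mathrm{out}}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal Coreset-Based Task Selection for Meta-Reinforcement Learning:\\ The Task Complexity of MAML-LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many tasks must be kept when the training pool of model-agnostic meta-reinforcement learning (MAML-RL) is replaced by a weighted subset. The subset must reproduce the meta-gradient of the pool to accuracy $\epsilon$ at every admissible policy. For MAML-LQR with $d_1$ states, $d_2$ inputs and task heterogeneity $\het$, we prove matching upper and lower bounds of order
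\[
\Big(1+\frac{\log(1/\epsilon)}{\log(2+1/\het)}\Big)^{\kappa(d_1+d_2-\kappa)},\qquad \kappa=\min\{2\lceil 1/a\rceil,d_1,d_2\},
\]
when the inner step-size is a small multiple of $\epsilon^a$. The exponent is linear in the system dimensions for $a\ge1$, and it rises in steps to $d_1d_2$ for a fixed inner step-size. The upper bound is attained by a model-free algorithm that queries the pool once, in a small ball around the initial policy. The same algorithm keeps $\mathcal O(\log^d(1/\epsilon))$ tasks from any pool of Markov decision processes with a $d$-parameter analytic softmax policy. These guarantees need no similarity between tasks, and training on the subset has no residual selection bias beyond $\epsilon$.
\end{abstract}

\section{Introduction}

MAML-RL \citep{finn2017model} trains an initial policy on a pool of $M$ tasks so that a gradient step adapts it to each of them. Every task used in training is a simulator or a physical plant that must remain available and be queried repeatedly. \citet{zhan2025} proposed to inspect the pool once, at the initial policy, and then to train on a weighted subset of $L\ll M$ tasks, called a coreset. Their rule clusters the tasks by estimated gradient. They analyze it for general rewards and for the linear quadratic regulator (LQR), building on MAML-LQR \citep{toso2024}.

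Their convergence bound contains a selection bias, the average distance in gradient space from a task to its nearest representative. This term is small when the pool consists of a few tight clusters. For a pool spread over a continuum of systems, clustering needs polynomially many tasks in $1/\epsilon$ to bring it below $\epsilon$. Three questions remain. How small can a coreset be? How much does similarity between tasks matter? Can measurements near the initial policy produce a coreset that stays accurate after the policy has moved?

\medskip
\noindent\textbf{Contributions:} We answer these questions for fixed problem dimensions.

\smallskip
\noindent$\bullet$ \textbf{Task Complexity:} Our main result, Theorem~\ref{thm:main}, gives the optimal coreset size for MAML-LQR up to constant factors. It is a power of $\log(1/\epsilon)$, and heterogeneity changes only the base of the logarithm. For $d_1,d_2\ge2$, the exponent is $2(d_1+d_2-2)$ in multitask LQR and for inner step-sizes below a constant times $\epsilon$, the scaling used by \citet{zhan2025}. It is $d_1d_2$ for a fixed inner step-size, and we find all the exponents in between. Thus adaptation makes a pool strictly harder to compress as soon as $d_1,d_2\ge3$.

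\smallskip
\noindent$\bullet$ \textbf{Algorithmic:} Algorithm~\ref{alg:main} attains these sizes without a model. It matches the pool's average at common random perturbations of the initial policy. Theorem~\ref{thm:probe} shows that this local match controls the meta-gradient on the whole parameter set. In contrast, a rule that sees only values and gradients at the initial policy needs order $\min\{M,\epsilon^{-2}\}$ tasks in the worst case (Proposition~\ref{prop:grad}).

\smallskip
\noindent$\bullet$ \textbf{Sample Complexity:} Training on the coreset reaches a point where the meta-gradient of the \emph{full} pool has norm $\mathcal O(\epsilon)$ (Theorem~\ref{thm:train}). With the exact cost oracle assumed by \citet{zhan2025}, this takes $(M+\epsilon^{-2})\,\mathrm{polylog}(1/\epsilon)$ queries, against $\mathcal O(M\epsilon^{-2})$ for gradient descent on the full pool.

\medskip
\noindent\textbf{Related Work:} Selection by gradient clustering goes back to \citet{mirza2020}. For average-cost LQR, sampling $L$ systems gives error of order $L^{-1/2}$ \citep{fujinami2025}. Polynomial chaos converges faster than any power for a known model with one uncertain parameter \citep{cui2026}. Our selection step is the classical Carath\'eodory reduction \citep{tchakaloff1957}, applied to sampled parameter values as in the empirical quadrature of \citet{patera2017}. The mere existence of coresets of size $\mathcal O(\log^d(1/\epsilon))$ for analytic costs follows from that reduction and Taylor expansion. What is new, to our knowledge, is the smaller exponent for LQR, its dependence on adaptation, the matching lower bounds, and their attainment from local queries. Appendix~\ref{app:related} discusses further work.

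\section{Preliminaries}

We first state the meta-learning objective and then the selection procedure.

\subsection{Model-Agnostic Meta-Reinforcement Learning}

Let $\mathcal M=\{T_1,\dots,T_M\}$ be the pool, and let $J_j(\theta)$ be the expected cost (negative reward) of the policy with parameter $\theta\in\R^d$ on task $T_j$. For an inner step-size $\eta\ge0$, the adapted costs and the meta-objective are
\[
F_j(\theta):=J_j\big(\theta-\eta\nabla J_j(\theta)\big),\qquad J(\theta):=\frac1M\sum_{j=1}^MF_j(\theta).
\]
The case $\eta=0$ is multitask learning. The admissible parameters form a compact connected set $\Theta$ that contains the initial parameter $\theta_0$.

\subsection{Task Selection}

A \emph{weight vector} is a $w\in\R^M$ with nonnegative entries summing to one. Its support $\mathcal S$ is the coreset, of size $L=|\mathcal S|$. We measure its quality by the gradient error that the analysis of \citet{zhan2025} sets out to control:
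\[
\bias(w):=\max_{\theta\in\Theta}\Big\|\sum_{i\in\mathcal S}w_i\nabla F_i(\theta)-\nabla J(\theta)\Big\| .
\]
A coreset with small bias can be reused with any initialization in $\Theta$ and any gradient method. First-order information at $\theta_0$ cannot improve on the rate of random sampling.

\begin{prop}[Initial gradients do not suffice]\label{prop:grad}
Let $\eta=0$. Consider any rule, possibly randomized, that keeps at most $L$ tasks and sees only $J_j(\theta_0)$ and $\nabla J_j(\theta_0)$, $j\le M$. There is a pool of $M$ scalar LQR tasks on which $\mathbb E[\bias(w)^2]\ge\frac14(\frac1L-\frac1M)$, although two tasks suffice for zero bias.
\end{prop}

Algorithm~\ref{alg:main} therefore keeps more of the local information. As in zeroth-order gradient estimation, it queries each task at random points of the ball $\mathbb B_r$ of radius $r$ around $\theta_0$. All tasks share the same points, and the answers are kept separately instead of being averaged into a gradient. The queried quantity is a \emph{test function} $G_j:\mathbb B_r\to\R^s$. Unless stated otherwise, $s=1$ and $G_j=F_j$.

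\begin{algorithm}[h]
\caption{\texttt{Coreset Selection by Local Probes}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} pool $\mathcal M$; $\theta_0$; radius $r$; number of probes $P$; step-sizes $\eta,\out$; accuracy $\epsilon$
\State draw $u_1,\dots,u_P$ independently and uniformly from $\mathbb B_r$
\State $\mathbf y_j\gets(G_j(u_1),\dots,G_j(u_P))\in\R^{sP}$ and $w_j\gets1/M$ for all $j$ \Comment{\texttt{probing}}
\While{$w$ has more than $sP+1$ nonzero entries}
\State find $\xi\ne0$ supported within the support of $w$, with $\sum_j\xi_j=0$ and $\sum_j\xi_j\mathbf y_j=0$
\State $w\gets w-\big(\min_{j:\xi_j>0}w_j/\xi_j\big)\xi$ \Comment{\texttt{reduction}}
\EndWhile
\For{$n=0,1,\dots$}
\State $g_n\gets\sum_{i\in\mathcal S}w_i\widehat\nabla F_i(\theta_n)$, where $\widehat\nabla F_i$ estimates $\nabla F_i$
\State \textbf{if} $\|g_n\|\le4\epsilon$ \textbf{then return} $\theta_n$ \textbf{else} $\theta_{n+1}\gets\theta_n-\out g_n$ \Comment{\texttt{meta update}}
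\EndFor
\end{algorithmic}
\end{algorithm}

The vector $\xi$ exists because there are more unknowns than equations. Each reduction removes a task and preserves $\sum_jw_j\mathbf y_j$. Hence $L\le sP+1$, and the coreset reproduces the pool's average of $G_j$ at every probe. Selection takes a number of arithmetic operations polynomial in $M$ and $sP$.

\section{Theoretical Guarantees}

We begin with general meta-RL and then determine the optimal coreset size for MAML-LQR.

\subsection{Selection Bias and Convergence Rate}

For a compact set $X$ of real vectors, let $X_\rho$ be the set of complex vectors within Euclidean distance $\rho$ of $X$. ``Holomorphic on $X_\rho$'' means holomorphic on a neighborhood of it. All costs and test functions are real at real points.

\begin{assumption}[Analytic costs]\label{as:analytic}
There are constants $0<\rho\le1\le J_{\max}$ such that every $J_j$ is holomorphic on $\Theta_{2\rho}$ and satisfies $|J_j|\le J_{\max}$ there.
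\end{assumption}

This assumption does not compare tasks with each other. For softmax policies it also places no condition on the dynamics.

\begin{lemma}\label{lem:softmax}
Consider Markov decision processes with finitely many actions, costs in $[-1,1]$, discount $\gamma_0<1$, and arbitrary transition kernels. Let the policy be the softmax of logits that are holomorphic and uniformly bounded on a complex neighborhood of $\Theta$. Then Assumption~\ref{as:analytic} holds with $J_{\max}=3/(1-\gamma_0)$ and with $\rho$ independent of the tasks.
\end{lemma}

Put $\eta_0:=\rho^2/J_{\max}$. Cauchy's estimate gives $\|\nabla J_j\|\le J_{\max}/\rho$ on $\Theta_\rho$. So $J_j(\theta-z\nabla J_j(\theta))$ is holomorphic and bounded by $J_{\max}$ for $\theta\in\Theta_\rho$ and complex $|z|\le\eta_0$. \emph{Throughout, $0\le\eta\le\eta_0/2$.} Let $H\ge1$ be an integer such that every point of $\Theta$ can be reached from $\theta_0$ in $H$ steps of length at most $\rho/12$ between points of $\Theta$. It exists because $\Theta$ is compact and connected.

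\begin{thrm}[Local probes control the global error]\label{thm:probe}
Let $G_1,\dots,G_M$ be scalar functions that are holomorphic and bounded by $G_{\max}$ on $\Theta_\rho$, and let $0<r\le\rho/(8d)^2$. Let $V$ be a linear space of continuous real functions on $\mathbb B_r$ such that each $G_j$ is within uniform distance $\omega$ of $V$ on $\mathbb B_r$. Suppose $P\ge C_0(\dim V+\log(2/\delta))$, where $C_0$ is a universal constant. Then, with probability at least $1-\delta$, every weight vector $w$ satisfies
\[
\max_{\theta\in\Theta}\|\nabla e_w(\theta)\|\le\frac{24G_{\max}}{\rho}\Big(\frac{\max_l|e_w(u_l)|+4\omega}{2G_{\max}}\Big)^{\alpha},\qquad \alpha:=\frac{4^{-H}}{2\log_2(\rho/r)},
\]
where $e_w:=\sum_j(w_j-1/M)G_j$.
\end{thrm}

The space $V$ appears only in the analysis, so the algorithm benefits from any low-dimensional structure that the pool has. From now on we take $r=\rho/(8d)^2$ and $\epsilon\in(0,1/2)$.

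\begin{cor}[Coreset size]\label{cor:size}
Under Assumption~\ref{as:analytic}, Algorithm~\ref{alg:main} achieves $\bias(w)\le\epsilon$ with probability at least $1-\delta$ for
\[
P=\Big\lceil C_0\Big(\tbinom{k+d}{d}+\log\tfrac2\delta\Big)\Big\rceil,\qquad k=\Big\lceil2\cdot4^H\log_2\frac{48J_{\max}}{\rho\epsilon}\Big\rceil .
\]
Suppose in addition that $J_j=\mathcal J(\tau_j,\cdot)$, where the $\tau_j$ lie in a compact set $\T\subset\R^p$ and $\mathcal J$ is holomorphic and bounded by $J_{\max}$ on $\T_\rho\times\Theta_{2\rho}$. Then $P=\mathcal O\big((\alpha^{-1}\log(1/\epsilon))^p+\log(2/\delta)\big)$ suffices, with a constant depending only on $\T$, $\rho$ and $J_{\max}$.
\end{cor}

The second bound concerns pools generated by a few physical parameters, such as mass and friction. For given $\rho$, $J_{\max}$ and $H$, it depends on the policy dimension only through $\log d$.

\begin{assumption}[Sub-level set]\label{as:level}
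The connected component $\mathcal G$ of $\theta_0$ in $\{\theta\in\Theta_\rho\cap\R^d:J(\theta)\le J(\theta_0)\}$ is contained in $\Theta$.
\end{assumption}

\begin{thrm}[Stationary solution]\label{thm:train}
Let Assumptions~\ref{as:analytic} and~\ref{as:level} hold, and let $\out=\eta_0/16$. Suppose that $\bias(w)\le\epsilon$ and that each estimate $\widehat\nabla F_i$ has error at most $\epsilon$. Put $J^\star=\min_{\mathcal G}J$ and $\Delta_0=J(\theta_0)-J^\star$. Then all iterates lie in $\mathcal G$, and Algorithm~\ref{alg:main} stops after $N\le\Delta_0/(4\out\epsilon^2)$ updates with $\|\nabla J(\theta_N)\|\le6\epsilon$. If also $\|\nabla J\|^2\ge\lambda(J-J^\star)$ on $\mathcal G$ for some $\lambda>0$, then $N=\mathcal O(\log(1/\epsilon))$ and $J(\theta_N)-J^\star\le36\epsilon^2/\lambda$.
\end{thrm}

\noindent\textbf{Sample complexity:} Errors of at most $\sigma$ in the entries of $\mathbf y_j$ give $|e_w(u_l)|\le2\sigma$. So probes accurate to $(c\epsilon)^{1/\alpha}$, for a small constant $c$, are enough. With an exact cost oracle, finite differences give $F_j$ and $\nabla F_j$ to any accuracy from $\mathcal O(d)$ and $\mathcal O(d^2)$ queries. The total is $\mathcal O(dMP+d^2LN)=(M+\epsilon^{-2})\,\mathrm{polylog}(1/\epsilon)$. With noisy rollouts the bound on $L$ is unchanged, but this accuracy costs order $\epsilon^{-2/\alpha}$ rollouts per cost evaluation or more. We do not claim a saving in rollouts in that model.

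\medskip
\noindent\textbf{Proof idea:} A function that is close to $V$ and small at the probes is small on half of $\mathbb B_r$. The Remez inequality extends this to the whole ball, and Hadamard's three-circles theorem carries it across $\Theta$. The proofs are in Appendices~\ref{app:basic}--\ref{app:train}.

\subsection{Linear Quadratic Regulator (LQR) Problem}

A task is now $T=(A,B,Q,R)$, with $A\in\R^{d_1\times d_1}$, $B\in\R^{d_1\times d_2}$ and symmetric $Q,R\succ0$. We identify $T$ with the vector of its independent entries. The parameter is a gain $\theta=K\in\R^{d_2\times d_1}$, so $d=d_1d_2$. With identity initial covariance, the cost of a stabilizing gain is
\begin{equation}\label{eq:lqr}
J_T(K)=\tr\big[(Q+K^\top RK)\Sigma\big],\qquad \Sigma=I+X\Sigma X^\top,\qquad X=A-BK .
\end{equation}

\begin{assumption}[Stabilizing controllers]\label{as:lqr}
The tasks lie in a compact set $\T$. Both $\T$ and $\Theta$ have nonempty interior, and every $K\in\Theta$ stabilizes every $T\in\T$.
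\end{assumption}

By compactness we can fix $\rho\le1\le J_{\max}$ so that $A-BK$ is Schur stable and $|J_T(K)|\le J_{\max}$ on $\T_\rho\times\Theta_{2\rho}$. Then $J_T(K)$ is holomorphic there, and Assumption~\ref{as:analytic} holds for every pool in $\T$. We expand the adapted cost in the inner step-size:
\begin{equation}\label{eq:expand}
F_{T,z}(K):=J_T\big(K-z\nabla J_T(K)\big)=\sum_{i\ge1}z^{i-1}\Phi^{(i)}_T(K),
\end{equation}
\[
\Phi^{(i)}_T=\frac{(-1)^{i-1}}{(i-1)!}\,\nabla^{i-1}J_T[\nabla J_T,\dots,\nabla J_T].
\]
For example, $\Phi^{(1)}_T=J_T$ and $\Phi^{(2)}_T=-\|\nabla J_T\|_F^2$ at real gains. Cauchy's estimate gives $|\Phi_T^{(i)}|\le J_{\max}\eta_0^{1-i}$ on $\T_\rho\times\Theta_\rho$. Finite differences compute $\Phi_T^{(i)}$ from a number of exact cost queries that depends only on $d$ and $i$.

\begin{definition}[Task complexity]
$L^\star(\epsilon,\het,\eta)$ is the least $L$ such that every finite pool in $\T$ of diameter at most $\het$ has a weight vector with at most $L$ nonzero entries and bias at most $\epsilon$.
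\end{definition}

For an integer $s\ge1$, define
\[
\Lambda:=1+\frac{\log(1/\epsilon)}{\log(2+1/\het)},\qquad \kappa_s:=\min\{2s,d_1,d_2\},\qquad D_s:=\kappa_s(d_1+d_2-\kappa_s).
\]
Thus $D_s$ is the dimension of the set of $d_2\times d_1$ matrices of rank at most $2s$.

\begin{thrm}[Task complexity of MAML-LQR]\label{thm:main}
Let Assumption~\ref{as:lqr} hold, and fix $s\ge1$ and $\gamma\in(0,1)$. There are $c,C>0$, depending only on $\T,\Theta,s,\gamma$, such that the following holds for all $\epsilon\in(0,1/2)$, $\het>0$ and $\eta\in[0,\eta_0/2]$.
\begin{enumerate}
\item[(a)] If $\eta^s\le c\epsilon$, or if $D_s=d$, then $L^\star\le C\Lambda^{D_s}$. Moreover, Algorithm~\ref{alg:main} with $P=\lceil C(\Lambda^{D_s}+\log(2/\delta))\rceil$ achieves $\bias(w)\le\epsilon$ with probability at least $1-\delta$. It uses the test functions $(\Phi^{(1)}_{T_j},\dots,\Phi^{(s)}_{T_j})$ in the first case and $F_j$ in the second.
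\item[(b)] If $s=1$, or if $\eta^{s-1}\ge\epsilon^{1-\gamma}$, then $L^\star\ge c\Lambda^{D_s}$.
\end{enumerate}
\end{thrm}

\begin{cor}[Dependence on adaptation]\label{cor:stairs}
As $\epsilon\to0$, uniformly in $\het>0$,
\[
L^\star\asymp
\begin{cases}
\Lambda^{D_1}&\text{if }\eta=0,\\
\Lambda^{D_{\lceil1/a\rceil}}&\text{if }\eta=c'\epsilon^a\text{ with }a>0\text{ and a small enough constant }c'>0,\\
\Lambda^{d_1d_2}&\text{if }\eta>0\text{ is fixed.}
\end{cases}
\]
\end{cor}

Indeed, take $s=1$ in the first case and $s=d_1$ in the third. In the second, take $s=\lceil1/a\rceil$ and $\gamma<1-a(s-1)$.

\medskip
\noindent\textbf{Discussion:} For $d_1=d_2=10$, the successive exponents are $36,64,84,96,100$. The lower bound applies to every selection rule, including rules that know all system matrices. Hard pools exist in every neighborhood of every stabilizable task, and they can be made arbitrarily large by repeating tasks. Taking $d_2=1$ gives $D_1=d$, so the exponent $d$ in Corollary~\ref{cor:size} is optimal under Assumption~\ref{as:analytic}.

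The theorem also identifies when the regime $L=\mathcal O(1)$ of \citet{zhan2025} is available. Coresets of bounded size exist for all pools of diameter $\het$ exactly when $\Lambda$ stays bounded, that is, when $\het\le\epsilon^{\Omega(1)}$.

Under Assumption~\ref{as:level}, Theorem~\ref{thm:train} keeps every iterate in $\Theta$ and every adapted gain in $\Theta_{2\rho}$. All these gains therefore stabilize every task in $\T$, including the discarded ones. Our benchmark is the optimum of the pool's meta-objective. The gap between that optimum and each task's own optimum is present without selection too.

\medskip
\noindent\textbf{Proof idea:} In the frequency domain, the LQR cost is an integral of a product of two resolvents. Up to factors of bounded degree, each resolvent expands in powers of rank-one linear forms in $K$. Hence all LQR costs are built from rank-two forms. The coefficient $\Phi^{(s)}$ is a sum of products of $s$ derivatives of the cost, so it is built from forms of rank $2s$. Counting these gives (a).

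For (b), systems with several pairs of eigenvalues whose product is nearly one show that all these forms occur. Those systems need not be stable or close to $\T$. They serve only to bound the rank of a matrix of Taylor coefficients. That matrix has integer entries, which forces half of its nonzero singular values to be at least exponential in minus the degree. This yields a pool inside $\T$ from which no task can be dropped. See Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Conclusions and Future Work}

One round of local queries compresses any pool of analytic tasks to polylogarithmic size while preserving its meta-gradient throughout $\Theta$. For MAML-LQR we determined the optimal size as a function of accuracy, heterogeneity and inner step-size.

The results are for fixed dimensions. The constants, notably the factor $4^H$, can be large, and we report no experiments. Theorem~\ref{thm:main} leaves open the transition windows $\eta^s=\epsilon^{1-o(1)}$ between consecutive exponents. Other open problems are the optimal dependence on dimension at moderate accuracy and the optimal number of noisy rollouts for selection.

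\section{Appendix}

\noindent\textbf{Roadmap:} Sections~\ref{app:related} and~\ref{app:background} give further references and the classical tools we use. Sections~\ref{app:basic}--\ref{app:train} prove the results for general meta-RL. Sections~\ref{app:upper} and~\ref{app:lower} prove the two halves of Theorem~\ref{thm:main}.

\subsection{Related Work}\label{app:related}

\begin{itemize}
\item \textbf{Data selection:} \citet{karnin2019} obtain coresets of size $\mathcal O(\sqrt d/\epsilon)$ for analytic functions of an inner product. Their bound has the better dependence on dimension and ours has the better dependence on accuracy. \citet{cosentino2020} match gradients by Carath\'eodory reduction and return to the full data set as training proceeds. \citet{inane2026} control the gradient discrepancy along the training trajectory. Preserving only a minimizer is a weaker requirement than ours, and for strictly convex losses $d+1$ weighted examples suffice \citep{hanneke2025}.

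\item \textbf{Quadrature and control:} \citet{hayakawa2022} combine Carath\'eodory reduction with low-rank approximation of a kernel, including test functions built from random points. Their bounds, like Theorem~\ref{thm:probe}, improve with the quality of a finite-dimensional approximation. \citet{guth2024} use quasi-Monte Carlo rules to average optimal feedback operators. \citet{preiss2021} count the controllers needed to cover a family of tasks, whereas we count the tasks needed to represent a pool.

\item \textbf{Techniques:} Propagation of smallness from a set of positive measure is classical \citep{vessella1999}, and so is the exponential loss of accuracy with distance \citep{trefethen2020}. We include a proof to obtain explicit constants. The link between negative powers of a determinant and low-rank matrices is known in harmonic analysis \citep{faraut1990}. Choosing a maximal-volume subset is a standard device in low-rank approximation \citep{goreinov2001}.
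\end{itemize}

\subsection{Notation and Background Results}\label{app:background}

Gains carry the Frobenius norm, and $\langle W,\Delta\rangle:=\tr(W^\top\Delta)$ is bilinear, also for complex matrices. The letter $\beta$ denotes a multi-index.

\begin{lemma}[\citealp{dudley1978,haussler1987,blumer1989}]\label{lem:net}
Let $V$ be a finite-dimensional space of continuous real functions on a ball. The sets $\{v>t\}$, $v\in V$, $t\in\R$, have VC dimension at most $\dim V+1$. Consequently, with probability at least $1-\delta$, a uniform sample of at least $C_0(\dim V+\log(2/\delta))$ points meets every such set of relative volume above $1/4$.
\end{lemma}

\begin{lemma}[Remez inequality; \citealp{brudnyi1973}]\label{lem:remez}
Let $E$ be a measurable subset of a ball $\mathbb B\subset\R^d$ with at least half its volume. Every real polynomial $p$ of degree at most $k$ satisfies $\max_{\mathbb B}|p|\le(8d)^k\sup_E|p|$.
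\end{lemma}

\begin{lemma}\label{lem:segment}
Let $f$ be holomorphic with $|f|\le1$ on the disc $|z|\le b$, and let $|f|\le\zeta$ on $[-a,a]$. If $0<a\le t<b/3$, then $|f(z)|\le\zeta^{\log(b/(3t))/\log(b/a)}$ for $|z|\le t$.
\end{lemma}
\begin{proof}
We may assume $\zeta\le1$. Apply the three-circles theorem to $f(a(x+x^{-1})/2)$ on the annulus $1\le|x|\le b/a$. Every $z$ with $|z|\le t$ equals $a(x+x^{-1})/2$ for some $x$ with $1\le|x|\le3t/a$.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $p$ be a polynomial of degree at most $n$, where $n\ge1$. Suppose $|p|\le1$ on a real cube of half-side $a\le1$. Then its coefficients are at most $(C/a)^n$ in modulus, where $C$ depends only on the number of variables and the center of the cube.
\end{lemma}
\begin{proof}
With $m$ variables, expand $p$ in the tensor Chebyshev basis of the cube. There are at most $(n+1)^m$ terms, each of total degree at most $n$ and with coefficient at most $2^m$ in modulus. The absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Undoing the shift and scaling gives the claim.
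\end{proof}

\subsection{Proofs of Proposition~\ref{prop:grad} and Lemma~\ref{lem:softmax}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Take $\theta_0=0$, $\Theta=[0,\frac12]$ and $T_j=(\frac12,1,1,R_j)$, with the $R_j$ independent and uniform on $\{1,2\}$. Then
\[
J_j(K)=\frac{1+R_jK^2}{1-(\frac12-K)^2}.
\]
Neither $J_j(0)$ nor $J_j'(0)$ depends on $R_j$, so $w$ is independent of $(R_j)$. Since $J_j'(\frac12)=R_j$,
\[
\mathbb E[\bias(w)^2]\ge\mathbb E\Big(\sum_j(w_j-\tfrac1M)R_j\Big)^2=\tfrac14\big(\mathbb E\|w\|^2-\tfrac1M\big)\ge\tfrac14\big(\tfrac1L-\tfrac1M\big).
\]
Some realization of the pool is at least this bad. Keeping one task of each type present, weighted by its frequency, gives zero bias.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Let $t=(1-\gamma_0)/8$. By Cauchy's estimate we can choose $\rho$ so that the logits at any $z\in\Theta_{3\rho}$ differ by at most $t$ from those at a nearest point of $\Theta$. The softmax denominator is then nonzero, and in every state $x$,
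\[
\sum_a|\pi_z(a|x)|\le\frac{e^t}{2-e^t}\le1+4t .
\]
The expected discounted cost at time $n$ is an integral of a product of $n+1$ policy factors. It is thus holomorphic and bounded by $\gamma_0^n(1+4t)^{n+1}$. As $\gamma_0(1+4t)\le(1+\gamma_0)/2$, the series converges uniformly and is bounded by $3/(1-\gamma_0)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:probe} and Corollary~\ref{cor:size} (Selection Bias)}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
Work on the event of Lemma~\ref{lem:net} and fix $w$. Put
\[
\sigma=\max_l|e_w(u_l)|,\qquad f=\frac{e_w}{2G_{\max}},\qquad \zeta=\frac{\sigma+4\omega}{2G_{\max}}.
\]
Then $|f|\le1$ on $\Theta_\rho$. If $\zeta\ge1$, the claim follows from Cauchy's estimate. The case $\zeta=0$ follows by letting $\omega\downarrow0$. So assume $0<\zeta<1$.

\smallskip\noindent$\bullet$ \textbf{From the probes to half of the ball.} Since $\sum_j|w_j-1/M|\le2$, some $v\in V$ is within $2\omega$ of $e_w$. The sets $\{v>\sigma+2\omega\}$ and $\{-v>\sigma+2\omega\}$ contain no probe, so each has relative volume at most $1/4$. Hence $|f|\le\zeta$ on a set $E$ with at least half the volume of $\mathbb B_r$.

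\smallskip\noindent$\bullet$ \textbf{From half of the ball to the ball.} Choose $k\ge0$ with $(r/\rho)^{k+1}<\zeta\le(r/\rho)^k$, and let $p$ be the Taylor polynomial of $f$ of degree $k$ at $\theta_0$. Cauchy's estimate along lines gives $|f-p|\le2\zeta$ on $\mathbb B_r$. Also $(8d)^k\le(\rho/r)^{k/2}\le\zeta^{-1/2}$. By Lemma~\ref{lem:remez},
\[
|f|\le3(8d)^k\zeta+2\zeta\le5\sqrt\zeta\qquad\text{on }\mathbb B_r .
\]

\noindent$\bullet$ \textbf{From the ball to $\Theta$.} Apply Lemma~\ref{lem:segment} to $z\mapsto f(\theta_0+zx)$ for each real unit vector $x$, with $(a,t,b)=(r,\rho/6,\rho)$. This gives $|f|\le(5\sqrt\zeta)^{1/\log_2(\rho/r)}$ on the real ball of radius $\rho/6$ about $\theta_0$.

Suppose $|f|\le\zeta'$ on the real ball of radius $\rho/6$ about $\theta\in\Theta$, and let $\theta'\in\Theta$ be within $\rho/12$ of $\theta$. Apply Lemma~\ref{lem:segment} at $\theta'$ with $(a,t,b)=(\rho/12,\rho/6,\rho)$. Since $\log2/\log12>1/4$, we get $|f(\theta'+zx)|\le(\zeta')^{1/4}$ for all real unit $x$ and complex $|z|\le\rho/6$. After $H$ steps,
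\[
|f(\theta+zx)|\le(5\sqrt\zeta)^{2\alpha}\le2\zeta^\alpha\qquad\text{for all }\theta\in\Theta,\ |z|\le\rho/6 .
\]
Cauchy's estimate gives $\|\nabla f(\theta)\|\le12\zeta^\alpha/\rho$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Apply Theorem~\ref{thm:probe} with $G_j=F_j$, for which $e_w(u_l)=0$. If $V$ consists of the polynomials of degree at most $k$, we may take $\omega=2J_{\max}(r/\rho)^{k+1}$. Then
\[
\bias(w)\le\frac{48J_{\max}}\rho\,2^{-k4^{-H}/2}\le\epsilon .
\]
For the second claim, cover $\T$ by $N_0$ balls of radius $\rho/2$ centered in $\T$. The adapted cost is holomorphic and bounded by $J_{\max}$ on $\T_\rho\times\Theta_\rho$. Let $V$ be spanned by its derivatives in $\tau$ of order at most $k$ at the centers. Then $\dim V\le N_0\binom{k+p}{p}$ and $\omega\le J_{\max}2^{-k}$, so $k=\mathcal O(\alpha^{-1}\log(1/\epsilon))$ suffices.
\end{proof}

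\subsection{Proof of Theorem~\ref{thm:train} (Stationary Solution)}\label{app:train}

By Cauchy's estimate, the Hessian of $J$ has spectral norm at most $\psi:=8J_{\max}/\rho^2$ at real points within $\rho/2$ of $\Theta$. Note that $\out=1/(2\psi)$.

Suppose $\theta_n\in\mathcal G$ and $\|g_n\|>4\epsilon$. Then $\|g_n-\nabla J(\theta_n)\|\le2\epsilon<\|g_n\|/2$. So $\|g_n\|\le2\|\nabla J(\theta_n)\|\le2J_{\max}/\rho$, and the update has length at most $\rho/8$. For $0\le t\le\out$,
\[
J(\theta_n-tg_n)\le J(\theta_n)-\frac t2\|g_n\|^2+\frac{\psi t^2}2\|g_n\|^2\le J(\theta_n)-\frac t4\|g_n\|^2 .
\]
The whole segment lies in the sub-level set, so $\theta_{n+1}\in\mathcal G$. Each update lowers $J$ by at least $4\out\epsilon^2$, which bounds $N$. At termination, $\|\nabla J(\theta_N)\|\le4\epsilon+2\epsilon$.

Under gradient dominance, $\|g_n\|\ge\frac23\|\nabla J(\theta_n)\|$ shows that each update multiplies $J-J^\star$ by at most $1-\out\lambda/9$. An update can occur only while $J-J^\star\ge4\out\epsilon^2$, so $N=\mathcal O(\log(1/\epsilon))$. The final gap is at most $(6\epsilon)^2/\lambda$. \qed

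\subsection{Proof of Theorem~\ref{thm:main}(a) (Upper Bound)}\label{app:upper}

In this section and the next, $c$ and $C$ depend only on $\T,\Theta,s,\gamma$ and may change from line to line.

\medskip\noindent\textbf{Rationality.} Cramer's rule in \eqref{eq:lqr} gives $J_T(K)=p(T,K)/q(T,K)$, where $q=\det(I-X\otimes X)$ and both polynomials have integer coefficients. Hence $\Phi^{(i)}_T$ is rational, with a power of $q$ as denominator. The adapted gain $K^+=K-z\nabla J_T(K)$ has denominator $q^2$. So, for a fixed integer $m$,
\begin{equation}\label{eq:rational}
F_{T,z}(K)=\frac{\hat p(T,z,K)}{\hat q(T,z,K)},\qquad \hat q=q(T,K)^m\,q(T,K^+),
\end{equation}
where $\hat p$ and $\hat q$ are polynomials with integer coefficients. The denominator $\hat q$ is nonzero when $K$ and $K^+$ are both stabilizing. It is also nonzero when $z=0$ and $q(T,K)\ne0$.

\medskip\noindent\textbf{Low-rank structure.} Let $K_0=\theta_0$ and $\Delta=K-K_0$. Let $\mathcal E_{\kappa,b}$ be the complex span of the polynomials
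\[
\pi(\Delta)\,\langle W,\Delta\rangle^t,\qquad \pi\text{ a monomial of degree at most }b,\quad t\ge0,\quad \operatorname{rank}W\le\kappa,
\]
where $W$ may be complex. We say that a function analytic at $\Delta=0$ has \emph{type} $(\kappa,b)$ if each homogeneous part of its Taylor series lies in $\mathcal E_{\kappa,b}$.

Type is preserved by linear combinations and by partial derivatives in $\Delta$. Each homogeneous part lies in a finite-dimensional space, so type is also preserved by limits and integrals that converge uniformly on a complex neighborhood of $0$. A product of functions of types $(\kappa,b)$ and $(\kappa',b')$ has type $(\kappa+\kappa',b+b')$. This is because $\langle W,\Delta\rangle^t\langle W',\Delta\rangle^{t'}$ is a multiple of a coefficient of the polynomial $x\mapsto\langle W+xW',\Delta\rangle^{t+t'}$, and hence a linear combination of its values.

\begin{lemma}\label{lem:type}
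If $A-BK_0$ is Schur stable, then $J_T$ has type $(2,2d_1)$. Consequently, $\Phi^{(i)}_T$ has type $(2s,2sd_1)$ for all $i\le s$.
\end{lemma}
\begin{proof}
For a complex number $\xi$ with $|\xi|=1$, put $N_\xi=(I-\xi(A-BK_0))^{-1}$ and $Y=\xi N_\xi B\Delta$. Then
\[
(I-\xi X)^{-1}=(I+Y)^{-1}N_\xi=\frac{\operatorname{adj}(I+Y)\,N_\xi}{\det(I+Y)} .
\]
Let $x$ be a standard complex Gaussian vector in $\mathbb C^{d_1}$. For small $\Delta$, the Gaussian integral formula gives
\[
\frac1{\det(I+Y)}=\mathbb E\,e^{-x^*Yx}=\sum_{t\ge0}\frac{(-1)^t}{t!}\,\mathbb E\,(x^*Yx)^t .
\]
Here $x^*Yx=(\xi x^*N_\xi B)\Delta x=\langle W,\Delta\rangle$ for a matrix $W$ of rank at most one. So $1/\det(I+Y)$ has type $(1,0)$, and the entries of $(I-\xi X)^{-1}$ have type $(1,d_1-1)$. By Parseval's identity,
\[
J_T(K)=\frac1{2\pi}\int_0^{2\pi}\tr\Big[(Q+K^\top RK)(I-e^{\mathrm i\varphi}X)^{-1}(I-e^{-\mathrm i\varphi}X)^{-\top}\Big]\,d\varphi ,
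\]
which has type $(2,2d_1)$. Finally, $\Phi_T^{(i)}$ is a linear combination of products of $i$ partial derivatives of $J_T$, of order zero or higher.
\end{proof}

\begin{lemma}\label{lem:dim}
The polynomials of degree at most $n$ in $\mathcal E_{2s,b}$ form a space of dimension at most $\binom{d+b}{b}\binom{3n+D_s}{D_s}$.
\end{lemma}
\begin{proof}
Consider the matrices $W=\left[\begin{smallmatrix}I\\U\end{smallmatrix}\right]Y\,[\,I\ \ U'\,]$, with $Y$ of size $\kappa_s\times\kappa_s$. They are dense among the matrices of rank at most $2s$, and $(U,Y,U')$ has $D_s$ entries. View $\sum_{t\le n}\langle W,\Delta\rangle^t$ as a polynomial of degree at most $3n$ in those entries. It has at most $\binom{3n+D_s}{D_s}$ coefficients, each a polynomial in $\Delta$. Their span contains $\langle W,\Delta\rangle^t$, which is the part of degree $t$ in $Y$. There are $\binom{d+b}b$ choices for the monomial $\pi$.
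\end{proof}

\noindent\textbf{The approximating space.} Let $G(T,K)$ be $\Phi_T^{(i)}(K)$ for some $i\le s$, or let it be $F_{T,\eta}(K)$ in the case $D_s=d$. It is holomorphic and bounded by a constant $G_{\max}$ on $\T_\rho\times\Theta_\rho$.

Put $h=\min\{\het,\rho^2/4\}$. The pool is covered by at most $C$ balls of radius $h$ centered in $\T$. Indeed, one ball suffices if $h=\het$, and otherwise we cover all of $\T$. For a center $\bar T$ and $k\ge1$, let
\[
V_{\bar T}=\operatorname{span}\{\partial_T^\beta G(\bar T,\cdot):|\beta|\le k\}.
\]
For $T$ in the ball, Taylor expansion in $T$ approximates $G(T,\cdot)$ by an element of $V_{\bar T}$. The error is at most $2G_{\max}(h/\rho)^{k+1}\le G_{\max}h^{k/2}$.

We claim that $\dim V_{\bar T}\le Ck^{D_s}$. Let $q_G$ be the denominator of $G$ given above. By the quotient rule, each element of $V_{\bar T}$ is a polynomial in $K$ of degree at most $n:=\lceil Ck\rceil$, divided by $q_G(\bar T,K)^{k+1}$. This gives $\dim V_{\bar T}\le Ck^d$, which settles the case $D_s=d$.

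Now let $G=\Phi^{(i)}$. If the Taylor polynomial of degree $n$ at $K_0$ of an element of $V_{\bar T}$ vanishes, then so does its numerator. Taking this Taylor polynomial is therefore injective on $V_{\bar T}$. Derivatives in $T$ are limits of finite differences, so by Lemma~\ref{lem:type} every element of $V_{\bar T}$ has type $(2s,2sd_1)$. Lemma~\ref{lem:dim} proves the claim.

\medskip\noindent\textbf{Conclusion.} Let $V$ be the sum of the spaces $V_{\bar T}$, so that $\dim V\le Ck^{D_s}$ and $\omega\le G_{\max}h^{k/2}$. Since $h^{-2}\ge2+1/\het$, there is a $k\le C\Lambda$ for which Theorem~\ref{thm:probe} gives
\[
\max_{K\in\Theta}\Big\|\sum_j(w_j-\tfrac1M)\nabla G(T_j,K)\Big\|\le\frac\epsilon{2s}
\]
for the weights of Algorithm~\ref{alg:main}. With the stated $P$, this holds with probability at least $1-\delta/s$. For $G=F_{T,\eta}$ it is the desired bound on the bias.

Otherwise, take a union bound over $i\le s$. Since $\eta\le1$, the first $s$ terms of \eqref{eq:expand} contribute at most $\epsilon/2$ to the bias. The sum of the remaining terms is bounded by $2J_{\max}(\eta/\eta_0)^s$ on $\Theta_\rho$. It contributes at most $4J_{\max}(\eta/\eta_0)^s/\rho$, which is at most $\epsilon/2$ when $\eta^s\le c\epsilon$. Taking $\delta=1/2$ and using $L\le sP+1$ gives $L^\star\le C\Lambda^{D_s}$. \qed

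\subsection{Proof of Theorem~\ref{thm:main}(b) (Lower Bound)}\label{app:lower}

Fix a gain $K_*$ with rational entries in the interior of $\Theta$, and now let $\Delta=K-K_*$. For $k\ge1$, let $\jet_kf$ be the sum of the Taylor terms of $f$ at $K_*$ of degrees $1,\dots,k$. We identify it with its coefficient vector and use the Euclidean norm. We read $\eta^0$ as $1$, also for $\eta=0$.

The first lemma is purely algebraic. In it, $J_T=p/q$ is evaluated at arbitrary real quadruples $T$ with symmetric $Q,R$ and $q(T,K_*)\neq0$. Stability and definiteness are not required.

\begin{lemma}\label{lem:rank}
The span $\mathcal V$ of the vectors $\jet_k\Phi_T^{(s)}$, over all such $T$, has dimension at least $\binom{k+D_s}{D_s}-1$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_s$ and $\nu=\lceil\kappa/2\rceil\le s$. Split $\{1,\dots,\kappa\}$ into the blocks $I_i=\{2i-1,2i\}\cap\{1,\dots,\kappa\}$, $i\le\nu$. Define
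\[
\lambda_{2i-1}=i+1,\ \ \lambda_{2i}=\frac1{i+1}\ \ (2i\le\kappa),\qquad \lambda_\kappa=1\ \ (\kappa\text{ odd}),\qquad \lambda_a=\frac{-1}{a+1}\ \ (\kappa<a\le d_1).
\]
These numbers are distinct, and $\lambda_a\lambda_{a'}=1$ exactly when $\{a,a'\}$ is a block.

Choose a basis $v_1,\dots,v_{d_1}$ of $\R^{d_1}$, with dual basis $v'_1,\dots,v'_{d_1}$, and vectors $b_1,\dots,b_\kappa\in\R^{d_2}$. We require that all $v_a$ and $b_a$ have positive entries, and that $v_a'^\top v'_{a'}\ne0$ for every block $\{a,a'\}$. The admissible choices form a nonempty open set. For $c_1,\dots,c_\kappa>0$, put
\[
W_i=\sum_{a\in I_i}b_av_a^\top,\qquad \ell_i=\langle W_i,\Delta\rangle,\qquad \bar c_i=\sum_{a\in I_i}c_a,\qquad y_i=\bar c_i+\ell_i .
\]
All the numbers $\langle W_i,W_l\rangle$ are positive.

\smallskip\noindent$\bullet$ \textbf{A limit of LQR costs.} Set $c_a=0$ and $b_a=0$ for $a>\kappa$. For small $t>0$, let $T_t=(A_t,B_t,tQ,0)$, where
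\[
B_t=t\sum_a\lambda_av_ab_a^\top,\qquad A_t=B_tK_*+\sum_a\lambda_a(1-tc_a)v_av_a'^\top .
\]
By perturbation theory for simple eigenvalues, $A_t-B_tK$ has eigenvalues and spectral projectors
\[
\mu_a=\lambda_a\big(1-t(c_a+b_a^\top\Delta v_a)\big)+\mathcal O(t^2),\qquad \Pi_a=v_av_a'^\top+\mathcal O(t),
\]
uniformly for complex $\Delta$ near $0$. Thus $1-\mu_a\mu_{a'}=ty_i+\mathcal O(t^2)$ if $I_i=\{a,a'\}$ has two elements, and $1-\mu_a^2=2ty_i+\mathcal O(t^2)$ if $I_i=\{a\}$. All other factors $1-\mu_a\mu_{a'}$ stay away from zero. In particular, $q(T_t,K_*)\ne0$ for small $t>0$.

The solution of the Lyapunov equation in \eqref{eq:lqr} is $\Sigma=\sum_{a,a'}\Pi_a\Pi_{a'}^\top/(1-\mu_a\mu_{a'})$. Therefore
\[
J_{T_t}=\sum_{a,a'}\frac{t\,\big[(v_a^\top Qv_{a'})(v_a'^\top v'_{a'})+\mathcal O(t)\big]}{1-\mu_a\mu_{a'}} .
\]
Since the $v_a$ form a basis, we can choose a symmetric $Q$ for which $(v_a^\top Qv_{a'})(v_a'^\top v'_{a'})$ equals $1/2$ on two-element blocks and $2$ on a one-element block. Then, as $t\to0$,
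\[
J_{T_t}\longrightarrow f:=\sum_{i\le\nu}\frac1{y_i}
\]
uniformly on a complex neighborhood of $\Delta=0$. All derivatives at $\Delta=0$ converge too.

\smallskip\noindent$\bullet$ \textbf{Adapting the limit.} We have
\[
f(\Delta-z\nabla f)=\sum_{i\le\nu}\Big(y_i+z\sum_{l\le\nu}\langle W_i,W_l\rangle y_l^{-2}\Big)^{-1}.
\]
The coefficient of $z^{s-1}$ is $(-1)^{s-1}g(y)$, where
\[
g(y)=\sum_{i\le\nu}y_i^{-s}\Big(\sum_{l\le\nu}\langle W_i,W_l\rangle y_l^{-2}\Big)^{s-1}.
\]
The finite-dimensional space $\mathcal V$ is closed, so
\begin{equation}\label{eq:jets}
\sum_{1\le|\beta|\le k}\frac{\partial^\beta g(\bar c)}{\beta!}\,\ell^\beta\in\mathcal V\qquad\text{for every }\bar c\in(0,\infty)^\nu .
\end{equation}

\noindent$\bullet$ \textbf{The functions $\partial^\beta g$ are linearly independent.} The function $g$ is a polynomial in $1/y_1,\dots,1/y_\nu$ with nonnegative coefficients. Let $g_1$ be the sum of its terms that involve all $\nu$ variables. Since $\nu\le s$, the monomial $y_1^{-s-2(s-\nu)}y_2^{-2}\cdots y_\nu^{-2}$ occurs, so $g_1\ne0$.

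Suppose $\pi(\partial)g=0$ for a polynomial $\pi$. Differentiating a monomial of $g$ either annihilates it or preserves the set of variables it involves. Hence $\pi(\partial)g_1=0$. Now $g_1$ is the Laplace transform over $(0,\infty)^\nu$ of a nonzero polynomial $\chi(x)$, and $\pi(\partial)g_1$ is the transform of $\pi(-x)\chi(x)$. Therefore $\pi=0$.

\smallskip\noindent$\bullet$ \textbf{Counting.} By this independence, a linear functional that vanishes on all the vectors \eqref{eq:jets} vanishes on each $\ell^\beta$. So $\ell^\beta\in\mathcal V$ for $1\le|\beta|\le k$. In particular,
\[
(\ell_1+\dots+\ell_\nu)^n=\langle W,\Delta\rangle^n\in\mathcal V\qquad\text{for }1\le n\le k,\quad W=\sum_{a\le\kappa}b_av_a^\top .
\]
This is a polynomial condition on $(b_a,v_a)$ that holds on a nonempty open set. It therefore holds for every real $W$ of rank at most $\kappa$.

Restrict $\Delta$ to be supported on the union of its first $\kappa$ rows and first $\kappa$ columns, which has $D_s$ entries. Any values of $W$ on those entries, with an invertible leading $\kappa\times\kappa$ block, extend to a matrix of rank $\kappa$. So the restriction of $\mathcal V$ contains the $n$th powers of a dense set of linear forms in $D_s$ variables. These span all homogeneous polynomials of degree $n$. Summing over $1\le n\le k$ proves the lemma.
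\end{proof}

We next turn this dimension count into a quantitative statement about admissible tasks. Fix $\bar T$ in the interior of $\T$. Let $h=\min\{\het,h_0\}$, where $h_0\le1/4$ is a constant small enough that the closed ball $\mathcal U$ of diameter $h$ about $\bar T$ lies in $\T$.

\begin{lemma}\label{lem:width}
For each $k\ge1$ there is an integer $M$, with $ck^{D_s}\le M\le C^k$, such that every subspace $\mathcal W$ of jets with $\dim\mathcal W<M$ satisfies
\[
\max_{T\in\mathcal U}\dist(\jet_kF_{T,\eta},\mathcal W)\ge\eta^{s-1}h^{Ck}.
\]
\end{lemma}
\begin{proof}
$\bullet$ \textbf{An integer matrix.} Regard $\hat p$ and $\hat q$ in \eqref{eq:rational} as polynomials in $(T,z,\Delta)$. Since $K_*$ is rational, we can multiply both by an integer so that their coefficients are integers. Write $\hat q=q_0-q_1$, where $q_0(T,z)$ is the value of $\hat q$ at $\Delta=0$. Wherever $q_0\ne0$, the geometric series gives
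\[
q_0^{k+1}\jet_kF_{T,z}=\jet_k\Big(\hat p\sum_{n=0}^kq_0^{k-n}q_1^n\Big)=:\Psi(T,z)=\sum_{\beta,i}Z_{\beta,i}\,T^\beta z^i .
\]
The vector polynomial $\Psi$ has degree at most $Ck$. Its coefficient vectors $Z_{\beta,i}$ have integer entries whose absolute values sum to at most $C^k$.

Let $Z$ be the matrix with columns $Z_{\beta,i}$ for $|\beta|\le Ck$ and $i\le s-1$, and let $n_Z$ be its rank. It has at most $C^k$ columns. If $q(T,K_*)\ne0$, then $q_0(T,0)\ne0$, and $\jet_k\Phi_T^{(s)}$ is the coefficient of $z^{s-1}$ in $\Psi/q_0^{k+1}$. This coefficient lies in the column space of $Z$. Lemma~\ref{lem:rank} therefore gives $n_Z\ge ck^{D_s}$.

\smallskip\noindent$\bullet$ \textbf{Its singular values.} Let $\sigma_1\ge\dots\ge\sigma_{n_Z}$ be the nonzero singular values of $Z$. By the Cauchy--Binet formula, $\prod_i\sigma_i^2$ is the sum of the squares of the $n_Z\times n_Z$ minors. It is thus a positive integer. Also $1\le\sigma_1\le C^k$. Put $M=\lceil n_Z/2\rceil$. Then
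\[
1\le\sigma_1^{M-1}\sigma_M^{\,n_Z-M+1}\qquad\text{and}\qquad n_Z-M+1\ge M-1,
\]
so $\sigma_M\ge1/\sigma_1\ge C^{-k}$.

\smallskip\noindent$\bullet$ \textbf{Back to admissible tasks.} Let $\dim\mathcal W<M$. The span of the top $M$ left singular vectors of $Z$ contains a unit vector $x\perp\mathcal W$, and $\|Z^\top x\|\ge\sigma_M$. Hence $|x^\top Z_{\beta,i}|\ge C^{-k}$ for some $\beta$ and some $i\le s-1$. Since $\eta\le1$, the polynomial $(T,\lambda)\mapsto x^\top\Psi(T,\lambda\eta)$ has a coefficient of modulus at least $\eta^{s-1}C^{-k}$.

Apply Lemma~\ref{lem:coef} on the cube of half-side $ch$ about $(\bar T,1)$. On this cube $0<|q_0(T,\lambda\eta)|\le C$. Using $h\le1/4$ to absorb factors $C^k$, we find a point $(T,\lambda)$ of the cube with
\[
|x^\top\jet_kF_{T,\lambda\eta}|\ge\eta^{s-1}h^{Ck}.
\]
Let $T'=(A,B,\lambda Q,\lambda R)$. For $c$ small enough, $T'\in\mathcal U$ and $\lambda\in[\frac12,2]$. Since $J_{T'}=\lambda J_T$, we have $F_{T',\eta}=\lambda F_{T,\lambda\eta}$. So $T'$ satisfies the required bound.
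\end{proof}

\noindent\textbf{A pool from which no task can be dropped.} Choose $T_1,\dots,T_M\in\mathcal U$ to maximize the $M$-dimensional volume spanned by the vectors $\mathbf v_j=\jet_kF_{T_j,\eta}$. By Lemma~\ref{lem:width}, the maximum is positive. By maximality, each $\mathbf v_j$ is as far from the span of the others as any task in $\mathcal U$ allows. So that distance is at least $\eta^{s-1}h^{Ck}$. The pool has diameter at most $\het$.

Let $w$ be a weight vector with a zero entry, and let $e_w=\sum_j(w_j-1/M)F_{T_j,\eta}$. One coefficient in this sum equals $-1/M$. Using the hypothesis on $\eta$, we obtain
\begin{equation}\label{eq:low}
\|\jet_ke_w\|\ge\frac{\eta^{s-1}h^{Ck}}M\ge\frac{\epsilon^{1-\gamma}h^{Ck}}M .
\end{equation}

Suppose that $\bias(w)\le\epsilon$. Fix $a\in(0,\rho/3)$ so small that the real ball of radius $a$ about $K_*$ lies in $\Theta$ and
\[
\frac{\log(\rho/(3a))}{\log(\rho/a)}\ge1-\frac\gamma2 .
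\]
The function $f=(e_w-e_w(K_*))/(4J_{\max})$ is bounded by $1$ on $\Theta_\rho$ and by $\epsilon$ on that ball. Apply Lemma~\ref{lem:segment} with $t=a$ and $b=\rho$ in each real direction. By Cauchy's estimate, the homogeneous part of $f$ of degree $n$ is at most $\epsilon^{1-\gamma/2}a^{-n}$ in modulus on the real unit ball. Lemma~\ref{lem:coef} then gives
\begin{equation}\label{eq:up}
\|\jet_ke_w\|\le C^k\epsilon^{1-\gamma/2}.
\end{equation}

Since $M\le C^k$ and $h\le1/4$, inequalities \eqref{eq:low} and \eqref{eq:up} imply $h^{C_1k}\le\epsilon^{\gamma/2}$ for a constant $C_1$. This is false for
\[
k=\Big\lfloor\frac{\gamma\log(1/\epsilon)}{4C_1\log(1/h)}\Big\rfloor .
\]
As $\log(1/h)\le C\log(2+1/\het)$, this choice satisfies $k+1\ge c\Lambda$. If $k\ge1$, every weight vector with bias at most $\epsilon$ uses all $M$ tasks, so
\[
L^\star\ge M\ge ck^{D_s}\ge c\Lambda^{D_s}.
\]
If $k=0$, then $\Lambda\le C$ and the trivial bound $L^\star\ge1$ suffices. \qed

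\end{document}
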